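# Minimax theory of hazard rate estimation under Gaussian differential privacy: sharp constants and adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract** Efromovich (2016) studied the sharp minimax MISE of hazard rate estimation for two global and two local Sobolev classes. We find the sharp minimax MISE for these classes when the estimator must also satisfy Gaussian differential privacy with parameter $\mu=\mu_n$. The classical problem is the case $\mu=\infty$. We assume that the smoothness $\alpha$ exceeds $1/2$ and that $n\mu\to\infty$. Independent right censoring is allowed if its survivor function is positive and Lipschitz on the interval of estimation. There are four main findings. (i) Privacy adds one term to Pinsker's bias–variance tradeoff, and this term has its own coefficient of difficulty. (ii) The classical constant remains attainable if and only if $\mu n^{\alpha/(2\alpha+1)}\to\infty$. (iii) Adding suitably correlated Gaussian noise is asymptotically optimal among all private procedures. (iv) One private estimator attains the sharp constant without knowing the smoothness, the function class or the censoring distribution.

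**Keywords** Asymptotic · Censoring · Coefficient of difficulty · Differential privacy · Global and local minimax · MISE

## 1 Introduction

Consider a lifetime $X$ with hazard rate $h$ and survivor function $G_h(x)=\exp\{-\int_0^xh(u)du\}$. It may be censored by an independent variable $X^c$ with $G_c(x):=\Pr(X^c\ge x)$, and $G_c\equiv1$ corresponds to direct data. The sample consists of $n$ independent copies $Z_l=(Y_l,\Delta_l)$ of the record $(\min(X,X^c),\mathbf 1\{X\le X^c\})$. The probability of being at risk at time $x$ is
$$H_h(x):=G_h(x)G_c(x).$$
The problem is to estimate $h$ on $I=[a,a+1]$ under the mean integrated squared error (MISE).

For direct data and integer $\alpha$, Efromovich (2016) developed the sharp minimax theory of this problem, in the tradition of Pinsker (1980) and Golubev (1991). The minimax MISE is asymptotic to $P(\alpha,Q)(d/n)^{2\alpha/(2\alpha+1)}$, where $P$ is Pinsker's function, $Q$ is the available Sobolev energy and $d$ is a coefficient of difficulty. A data-driven estimator attains this value. The theory was extended to truncated and censored data by Efromovich and Chu (2018), and to conditional hazard rates by Efromovich (2024).

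These results allow the published curve to depend on an individual record in any way. Lifetimes are often medical or insurance records, and then this dependence has to be limited. Our aim is to determine how strong a privacy guarantee is compatible with efficiency, and what the sharp constant becomes under a stronger one.

We treat two notions of neighboring samples, with $n$ public in both. Under *replacement*, neighbors differ in one record. Under *erasure*, neighbors differ in one record, which is blank in one of them. In the second case an estimator must be defined for samples with blanks, although its risk is computed for complete samples.

A randomized estimator is called *$\mu$-private* if, for any two neighbors, its two distributions are the images of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ under a common Markov kernel. This is the Gaussian differential privacy of Dong et al. (2022). The value $\mu=\infty$ imposes no restriction. By data processing, the two distributions $\mathsf P,\mathsf P'$ satisfy, in either order,
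$$\chi^2(\mathsf P\,\|\,\mathsf P')\le e^{\mu^2}-1.\tag{1}$$
Zero-concentrated privacy with parameter $\mu^2/2$ (Bun and Steinke 2016) follows from $\mu$-privacy and implies (1). Our lower bound uses only (1), so all results hold for that notion too.

The literature on private curve estimation concentrates on rates. Wasserman and Zhou (2010) studied private histograms and series estimators, and Hall et al. (2013) proposed adding a Gaussian process to a kernel estimator. For densities, Lalanne et al. (2023) obtained the rate $n^{-2\alpha/(2\alpha+1)}+(n\mu)^{-2\alpha/(\alpha+1)}$, and Lalanne and Gadat (2024) adapted to $\alpha$ up to logarithmic factors. Rates for regression are given by Cai et al. (2024), and for the Cox model and cumulative hazards by Hung and Yu (2025). We know of no earlier sharp MISE constant in the range where this privacy constraint is active, for either hazard rates or densities.

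**Remark 1** As in Efromovich (2016), a *dealer-estimator* may use the function class and all its parameters. Here it may also use $G_c$. Lower bounds are proved for private dealer-estimators. The estimator that attains them uses only the sample, $I$, $\mu$ and the notion of neighbors.

**Remark 2** Several ingredients are borrowed. Integration by parts against the prior is the van Trees method (Gill and Levit 1995; Belitser and Levit 1995). Correlating a private estimator with the score is the score attack of Cai et al. (2023). In unbiased mean estimation, Nikolov and Tang (2024) showed that the covariance of a private estimator dominates its sensitivity, and studied Gaussian noise of least trace. Noisy dyadic counts go back to Dwork et al. (2010), and blockwise filters are used as in Efromovich (1985). The new step is a joint lower bound for bias, sampling error and privacy noise that loses nothing in the constant.

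Section 2 contains the lower bounds and Sect. 3 the matching estimator. The results are discussed in Sect. 4 and proved in Sect. 5.

## 2 Lower minimax bounds

Let $\varphi_0=1$ and $\varphi_j(x)=\sqrt2\cos(\pi j(x-a))$ for $j\ge1$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(I)$, and set
$$\theta_j(f):=\langle f,\varphi_j\rangle,\qquad \|f\|_\alpha^2:=\sum_{j\ge1}(\pi j)^{2\alpha}\theta_j^2(f).$$

**Assumption A** The real number $\alpha$ exceeds $1/2$. The function $G_c$ is positive and Lipschitz on $I$. The sequence $\mu=\mu_n\in(0,\infty]$ satisfies $n\mu\to\infty$.

The effective number of Fourier coefficients will be of order
$$N:=\min\{n^{1/(2\alpha+1)},(n\mu)^{1/(\alpha+1)}\}.$$

Each class below consists of hazard rates with a common value $G_h(a)=G(a)>0$. The displayed restrictions concern $h$ on $I$, and $Q,Q_0,c_1,c_2,\rho$ are fixed positive numbers. The global classes are
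$$\mathcal S_1:=\{h:\ 0<\theta_0(h)\le Q_0,\ \|h\|_\alpha^2\le Q\},\qquad
\mathcal S_2:=\{h:\ c_1\|h\|^2+c_2\|h\|_\alpha^2\le Q\}.$$

In the local classes, $h$ coincides outside $I$ with a pivot $h_0$. For a pivot with $\|h_0\|_\alpha<\infty$ and $\min_Ih_0\ge\rho$, Golubev's class is
$$\mathcal S_3:=\{h_0+f:\ \theta_0(f)=0,\ \|f\|_\alpha^2\le Q,\ \|f\|_\infty<\rho\}.$$
For a pivot with $\sum_j|\theta_j(h_0)|<\infty$ and $\min_Ih_0>0$, the weakly restricted class is
$$\mathcal S_4:=\Big\{\sum_{j<M_n}\theta_j(h_0)\varphi_j+f:\ \theta_j(f)=0\text{ for }j<M_n,\ \|f\|_\alpha^2\le Q,\ \|f\|_\infty<\rho_n\Big\}.$$
Here $M_n\to\infty$, $M_n=o(N)$, $\rho_n\to0$ and $\rho_nN^\alpha/\sqrt{\ln N}\to\infty$. For $\mu=\infty$ these definitions cover the four classes of Efromovich (2016).

A least favorable hazard rate is a fixed profile $g$ plus a small, rapidly oscillating perturbation. For $i\le3$, let the set of profiles $\mathcal G_i$ be the closure of $\mathcal S_i$ in the uniform norm on $I$, and let $\mathcal G_4:=\{h_0\}$. The energy left for the perturbation is
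$$q_1(g):=Q-\|g\|_\alpha^2,\qquad q_2(g):=\frac{Q-c_1\|g\|^2}{c_2}-\|g\|_\alpha^2,$$
$$q_3(g):=Q-\|g-h_0\|_\alpha^2,\qquad q_4(g):=Q.$$
With $H_g(x)=G(a)G_c(x)\exp\{-\int_a^xg\}$, define two coefficients of difficulty,
$$d(g):=\int_I\frac{g(x)}{H_g(x)}dx,\qquad b(g):=\int_I\frac{dx}{H_g^2(x)}.$$

Let $k(u):=(1-u^\alpha)_+$ be Pinsker's filter. Under erasure, let $\mathcal M$ consist of the constant function 1. Under replacement, let $\mathcal M$ be the convex hull of the functions $u\mapsto2(1-\cos tu)$, $t\ge0$. Set
$$K_\alpha:=\int_0^1k^2(u)du=\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)},\qquad
\kappa:=\sup_{m\in\mathcal M}\int_0^1k(u)\sqrt{m(u)}\,du.\tag{2}$$

**Proposition 1** *Under erasure, $\kappa=\alpha/(\alpha+1)$. Under replacement,*
$$\frac{\sqrt2\,\alpha}{\alpha+1}\le\kappa\le\frac{2\alpha}{\alpha+1},$$
*with equality on the left if and only if $\alpha\le1$.*

The sharp risk turns out to be
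$$R_i(n,\mu):=\sup_{g\in\mathcal G_i}\ \inf_{W>0}\left\{\frac{q_i(g)}{(\pi W)^{2\alpha}}+K_\alpha d(g)\frac Wn+\kappa^2b(g)\frac{W^2}{(n\mu)^2}\right\}.\tag{3}$$

**Theorem 1 (Global and Local Minimax)** *Let Assumption A hold. For either notion of neighbors and each $i\in\{1,2,3,4\}$,*
$$\inf_{\check h}\sup_{h\in\mathcal S_i}E_h\|\check h-h\|^2\ge R_i(n,\mu)(1+o(1)).$$
*The infimum is over all randomized dealer-estimators satisfying (1), which include all $\mu$-private ones.*

Let us specialize (3) to direct data and $\mu=\infty$. Then $d(g)=(e^{\theta_0(g)}-1)/G(a)$, and the infimum equals $P(\alpha,q_i(g))(d(g)/n)^{2\alpha/(2\alpha+1)}$, where
$$P(\alpha,q)=[(2\alpha+1)q]^{1/(2\alpha+1)}\Big[\frac{\alpha}{\pi(\alpha+1)}\Big]^{2\alpha/(2\alpha+1)}.$$
The supremum is attained at $g\equiv Q_0$ for $i=1$ and at $h_0$ for $i=3,4$. This recovers Theorems 1, 3 and 4 of Efromovich (2016).

For $i=2$ the supremum is attained at the constant $z$ that maximizes $(Q-c_1z^2)(e^z-1)^{2\alpha}$. This is the positive root of
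$$c_1z\,[z+\alpha^{-1}(1-e^{-z})]=Q.$$
Theorem 2 of that paper has $e^z-1$ in place of $1-e^{-z}$, because a factor $e^z$ is omitted from the derivative after its (122). The lower bound stated there is therefore valid, but smaller than the sharp one.

## 3 Efficient and adaptive estimation

We first determine how much noise a series estimator needs. Take a finitely supported filter $\lambda=(\lambda_j)$ and a function $H$ on $I$ that is bounded away from zero. A record $z=(y,\Delta)$ contributes the function
$$F_{\lambda,H}(z):=\frac{\Delta\mathbf 1\{y\in I\}}{H(y)}\sum_j\lambda_j\varphi_j(y)\varphi_j.$$
A blank contributes zero, here and in all sums below.

Call a covariance operator $\Sigma$ on $\operatorname{span}\{\varphi_j:\lambda_j\ne0\}$ *admissible* if
$$\langle F_{\lambda,H}(z)-F_{\lambda,H}(z'),e\rangle^2\le\langle\Sigma e,e\rangle\quad\text{for all }e\text{ in this span},\tag{4}$$
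whenever exchanging $z$ for $z'$ produces a neighboring sample. Let $\Gamma(\lambda,H)$ be the least trace of an admissible operator. It is attained because (4) is a closed condition.

**Theorem 2 (Sufficient Noise)** *Let $W\to\infty$. Suppose that $\lambda_j=0$ for $j>2W$ and $\max_j|\lambda_j-k(j/W)|\to0$. Suppose also that $H_W$ converges uniformly on $I$ to a positive continuous function $H$. Then, for either notion of neighbors,*
$$\Gamma(\lambda,H_W)\le(1+o(1))\,\kappa^2W^2\int_IH^{-2}(x)dx.$$

To define the data-driven estimator, put
$$\mu_0:=\min(\mu,1),\quad \nu:=n\mu_0,\quad L:=\lceil\log_2\nu\rceil,\quad n_1:=\lfloor n/L\rfloor,\quad n_0:=n-4n_1.$$
If $L\le4$, set $\hat h=0$. Otherwise split the indices into four pilot groups of size $n_1$ and a main group of size $n_0$. All the normal noises below are drawn independently.

*Probability of being at risk.* In the first group, count the $Y_l$ in $[a+1,\infty)$ and in each half-open dyadic subinterval of $[a,a+1)$ of generations $0,\dots,L$. Add $\mathcal N(0,2(L+1)/\mu_0^2)$ noise to each count.

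For $x\in I$, let $x_-$ be the last point of $a+2^{-L}\mathbb Z$ not exceeding $x$. The ray $[x_-,\infty)$ is a disjoint union of at most $L+1$ counted sets. Sum their noisy counts, divide by $n_1$, truncate to $[1/L,1]$, and round up to a multiple of $2^{-L}$. The result is $\hat H(x)$. There are only finitely many possible functions $\hat H$.

*Coefficient of difficulty.* Average $\Delta_l\mathbf 1\{Y_l\in I\}\hat H^{-2}(Y_l)$ over the second group and add $\mathcal N(0,L^4/(n_1\mu_0)^2)$ noise. Let $\hat d$ be the positive part of the result.

*Pilot coefficients.* For $j<2^L$, average $\Delta_l\mathbf 1\{Y_l\in I\}\varphi_j(Y_l)/\hat H(Y_l)$ over the third group and add $\mathcal N(0,16L^3(j+1)/(n_1\mu_0)^2)$ noise. This gives $\theta_j'$. The fourth group gives $\theta_j''$ in the same way.

*Filter.* Divide $\{0,\dots,2^L-1\}$ into consecutive blocks. A block starting at $j$ has length $\lceil(j+1)/L\rceil$, except that the last may be shorter. There are $O(L^2)$ blocks. Let $\mathcal F$ be the set of filters that vanish for $j\ge2^L$, are constant on blocks, and take values in $\{0,1/L,\dots,1\}$. Let $W_\lambda$ be the first index from which $\lambda$ vanishes, and set
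$$\operatorname{pen}(\lambda):=\frac{\hat d}n\sum_j\lambda_j^2+\frac{\Gamma(\lambda,\hat H)}{\nu^2}+\frac1L\Big(\frac{W_\lambda}n+\frac{W_\lambda^2}{\nu^2}\Big).$$
Choose $\hat\lambda\in\mathcal F$ to minimize
$$\sum_{j<2^L}(1-\lambda_j)^2\theta_j'\theta_j''+\operatorname{pen}(\lambda).\tag{5}$$

*Estimator.* Let $\xi$ be a centered Gaussian function whose covariance is admissible for $(\hat\lambda,\hat H)$ and has the least trace. Summing over the main group, define
$$\hat h:=\frac1{n_0}\Big[\sum_lF_{\hat\lambda,\hat H}(Z_l)+\frac{\xi}{\mu_0}\Big].\tag{6}$$

**Theorem 3 (Sharpness and Adaptation)** *For either notion of neighbors, the estimator (6) is $\mu$-private for every $n$. Under Assumption A,*
$$\sup_{h\in\mathcal S_i}E_h\|\hat h-h\|^2=R_i(n,\mu)(1+o(1)),\qquad i\in\{1,2,3,4\}.$$

Thus (3) is the asymptotic minimax MISE of $\mu$-private estimation. Its two extreme regimes are as follows.

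**Corollary 1** *Let Assumption A hold and $i\in\{1,2,3,4\}$.*

(i) *The minimax MISE of $\mu$-private estimators is asymptotic to the unrestricted minimax MISE if and only if $\mu n^{\alpha/(2\alpha+1)}\to\infty$.*

(ii) *If $\mu n^{\alpha/(2\alpha+1)}\to0$, it is asymptotic to*
$$(\alpha+1)\Big[\frac{\kappa^2}{\alpha\pi^2(n\mu)^2}\Big]^{\alpha/(\alpha+1)}\sup_{g\in\mathcal G_i}\big[q_i(g)b^\alpha(g)\big]^{1/(\alpha+1)}.$$

## 4 Discussion

*Two coefficients of difficulty* Sampling error is governed by $\int g/H_g$, and privacy noise by $\int H_g^{-2}$. The second integrand does not become small where events are rare, since a record must be protected wherever it falls. It is also more sensitive to depletion of the risk set. Halving $G(a)$ doubles $d$ and quadruples $b$.

*Least favorable hazard rate* For direct data and $\mathcal S_1$, the classical least favorable profile is the constant $Q_0$. This changes when the last term of (3) is not negligible. For small $t>0$, passing to $Q_0+t\varphi_1$ preserves $d$, lowers $q_1$ by order $t^2$, and raises $b$ by order $t$. Nature therefore gains by spending some energy on moving events to earlier times.

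*Adaptation* The filter determines the noise covariance, so it has to be selected privately before the estimate is released. Theorem 3 shows that this selection costs nothing, even in the constant. Block energies are easier to estimate than the curve, and a vanishing fraction of the sample suffices for them.

*Future topics* The results are asymptotic, and we have not studied computation or small samples. We do not evaluate (2) in closed form for replacement with $\alpha>1$. Smoothness $\alpha\le1/2$ and sharp constants for pure or local differential privacy are not covered.

## 5 Proofs

Shift the time axis so that $I=[0,1]$. Fix $i$ and write $q=q_i$. The letter $C$ denotes constants that do not depend on $n$ or on $h\in\mathcal S_i$. A cosine polynomial is a finite linear combination of the $\varphi_j$. If $v$ is one of degree $r$, then for $j>r$
$$v\varphi_j\in\operatorname{span}\{\varphi_{j-r},\dots,\varphi_{j+r}\},\qquad\|v\varphi_j\|=\|v\|.\tag{7}$$

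It suffices to argue along subsequences on which
$$N^{2\alpha+1}/n\to\tau_1,\qquad N^{2\alpha+2}/(n\mu)^2\to\tau_2.$$
By the definition of $N$, $\max(\tau_1,\tau_2)=1$. The function
$$\Lambda(q,s,t):=\inf_{w>0}\{q(\pi w)^{-2\alpha}+sw+tw^2\}$$
is continuous on $[0,\infty)^3$. Indeed, it is upper semicontinuous as an infimum of linear functions, and lower semicontinuous because it is monotone and homogeneous. Since $q,d,b$ are bounded on $\mathcal G_i$,
$$N^{2\alpha}R_i(n,\mu)\to\sup_{g\in\mathcal G_i}\Lambda_g\in(0,\infty),\qquad
\Lambda_g:=\Lambda\big(q(g),\tau_1K_\alpha d(g),\tau_2\kappa^2b(g)\big).\tag{8}$$

The following lemma is the only place where the lower bound uses privacy.

**Lemma 1** *Let $\hat f$ satisfy (1) with $\mu<\infty$ and take values in a ball of diameter $\delta>0$ in a Euclidean space $\mathcal E$. Fix a complete sample, an index $l$ and $\eta>0$. Let $\Sigma$ be the covariance of $\hat f$ at this sample, and let $\bar f_l(z)$ be the mean of $\hat f$ when record $l$ is changed to $z$. Put*
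$$\bar\mu:=(e^{\mu^2}-1)^{1/2},\qquad T:=\big[(1+\eta)\Sigma+\eta^{-1}\bar\mu^2\delta^2\,\mathrm{Id}\big]^{1/2}.$$
*Then $\bar f_l(z)=f_*+\bar\mu T\Phi(z)$, where $f_*$ does not depend on $z$ and $\|\Phi(z)\|\le1$. Under replacement, also $\|\Phi(z)-\Phi(z')\|\le1$ for all $z,z'$.*

*Proof* Let $E_0$ be expectation at the fixed sample, $E_1$ at a neighbor of it, and $E_2$ at a neighbor of that neighbor. For $e\in\mathcal E$ put $U=\langle\hat f-E_0\hat f,e\rangle$, so that $|U|\le\delta\|e\|$. By (1) and the Cauchy–Schwarz inequality,
$$E_1U^2\le E_0U^2+\bar\mu(E_0U^4)^{1/2}\le E_0U^2+\bar\mu\delta\|e\|(E_0U^2)^{1/2}\le\|Te\|^2.$$
A second application gives $|E_2U-E_1U|\le\bar\mu\|Te\|$. As $e$ is arbitrary,
$$\|T^{-1}(E_2\hat f-E_1\hat f)\|\le\bar\mu.$$
Under erasure, let $E_1$ correspond to a blank in position $l$ and take $f_*=E_1\hat f$. Under replacement, let $E_1,E_2$ correspond to any two records in position $l$ and take $f_*=E_0\hat f$. □

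**Proof of Theorem 1**

*Step 1: the profile.* Let $g_*$ be $Q_0$ for $i=1$, a positive constant with $c_1g_*^2<Q$ for $i=2$, and $h_0$ for $i=3$. Replacing $g\in\mathcal G_i$ by $(1-t)g+tg_*$ changes $\Lambda_g$ arbitrarily little as $t\downarrow0$. We may therefore assume that $g>0$ and $q(g)>0$, and that $\|g-h_0\|_\infty<\rho$ if $i=3$. For $i=4$ take $g=h_0$.

By (8), it suffices to show that $N^{2\alpha}$ times the minimax MISE has lower limit at least $\Lambda_g$. Put $g_n=g$ for $i\le3$ and $g_n=\sum_{j<M_n}\theta_j(h_0)\varphi_j$ for $i=4$. Outside $I$, all hazard rates in this proof equal one fixed function allowed by the class.

*Step 2: the prior.* Fix a small $\eta>0$. Choose cosine polynomials $v_1,v_2$ with
$$v_1^2<g/H_g\ \text{ on }I,\qquad\|v_1\|^2\ge d(g)-\eta,\qquad\|v_2H_g-1\|_\infty<\eta.\tag{9}$$

If $\tau_2>0$, choose $m\in\mathcal M$ and a continuous function $A$ supported in $[\eta,1]$ such that
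$$0\le A\le\sqrt m,\qquad\kappa_A:=\int kA\ge\kappa-5\eta.$$
In this case $\alpha>1/2$ gives
$$N\mu^2\le CN^{2\alpha+3}/n^2\le CN^2/n\to0.\tag{10}$$
If $\tau_2=0$, take $A=0$ and $\kappa_A=0$.

Let $W=wN$, with a constant $w$ to be chosen. Sums over $j$ in the prior range over $\eta W\le j\le W$. Write $k_j=k(j/W)$, $A_j=A(j/W)$ and
$$\gamma:=\frac{\kappa_AW}{(n\mu)^2},\qquad\sigma_{1j}^2:=\frac{k_j}{n(1-k_j)},\qquad\sigma_{2j}^2:=\frac{\gamma A_j}{1-k_j}.$$
All these variances are $O(N^{-2\alpha-1})$.

Let $\zeta_{rj}$ be independent variables with mean 0, variance 1, and a smooth compactly supported density $p$ whose Fisher information is at most $1+\eta$. Such a density is obtained by smoothly truncating and rescaling the normal one. For $J=-p'/p$ we have $EJ(\zeta)=0$, $E\zeta J(\zeta)=1$ and $EJ^2(\zeta)\le1+\eta$. The prior is
$$h=g_n+f,\qquad f:=\sum_{r=1}^2\sum_j\sigma_{rj}\zeta_{rj}v_r\varphi_j.$$
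Throughout its support, $\|f\|\le CN^{-\alpha}$ and $\|f\|_\infty\le CN^{1/2-\alpha}$. Hence $h>0$ for large $n$, and $h\to g$ uniformly over the support.

Set
$$\beta:=\sum_{r,j}(1-k_j)^2\sigma_{rj}^2\|v_r\|^2.$$
By (7), $E\|f\|_\alpha^2=(1+o(1))(\pi W)^{2\alpha}\beta$. The limit of this quantity is
$$(\pi w)^{2\alpha}\Big[\tau_1w\|v_1\|^2\int_\eta^1u^\alpha k(u)du+\tau_2w^2\kappa_A\|v_2\|^2\int_\eta^1u^\alpha A(u)du\Big].$$
Choose $w$ so that it equals $(1-\eta)q(g)$.

We check that $\Pr(h\in\mathcal S_i)\to1$. The series defining $\|f\|_\alpha^2$ has $O(N)$ nonzero terms. Each is $O(1/N)$, and by (7) their range of dependence is bounded. Thus $\|f\|_\alpha^2\to(1-\eta)q(g)$ in probability.

For large $n$ all frequencies of $f$ exceed $\eta W/2$. So $f$ has the vanishing coefficients required by the classes. Its Sobolev inner product with any fixed function of finite Sobolev norm also tends to zero.

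Finally, the maximum modulus of a trigonometric polynomial of degree $O(N)$ is at most twice its maximum on a suitable grid of $O(N)$ points. Hoeffding's inequality on that grid gives $\|f\|_\infty=O_P(N^{-\alpha}\sqrt{\ln N})$. These facts prove the claim for all four classes.

*Step 3: reduction to a Bayes risk.* Let $\mathcal E=\operatorname{span}\{\varphi_j:j\le2W\}$. Take a ball in $\mathcal E$ of diameter $\delta=O(N^{-\alpha})$ that contains all possible $f$. Given $\check h$, let $\hat f$ be the projection of $\check h-g_n$ onto this ball. Projection preserves (1), does not increase the loss, and bounds the loss by $\delta^2$. Consequently,
$$\sup_{h\in\mathcal S_i}E_h\|\check h-h\|^2\ge E\|\hat f-f\|^2-o(N^{-2\alpha}).$$
Let $\bar f$ and $\Sigma$ be the mean and covariance of $\hat f$ given the sample, and put $V=E\operatorname{tr}\Sigma$. Then
$$E\|\hat f-f\|^2=V+E\|\bar f-f\|^2.\tag{11}$$

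*Step 4: integration by parts.* For a bounded function $\psi$ vanishing outside $I$, the score of one record in direction $\psi$ is
$$s(\psi;y,\Delta)=\Delta\mathbf 1\{y\in I\}\frac{\psi(y)}{h(y)}-\int_I\psi(x)\mathbf 1\{x\le y\}dx.$$
Given $h$, the total score $S(\psi)=\sum_ls(\psi;Z_l)$ has mean zero and variance $n\int_I\psi^2H_h/h$. Define
$$D_0:=\sum_{r,j}(1-k_j)\sigma_{rj}J(\zeta_{rj})v_r\varphi_j,$$
$$U_1:=\frac1n\sum_jk_jS(v_1\varphi_j)v_1\varphi_j,\qquad U_2:=\gamma\sum_jA_jS(v_2\varphi_j)v_2\varphi_j.$$
For any bounded statistic $t$, integration by parts in $\zeta_{rj}$ gives
$$E\{tJ(\zeta_{rj})\}=\sigma_{rj}E\{tS(v_r\varphi_j)\}.$$
Therefore $D:=D_0-U_1$ satisfies $E\langle\bar f,D\rangle=E\langle\bar f,U_2\rangle$.

By (9), $v_1^2H_h/h\le1$ for large $n$. The conditional covariance matrix of $(S(v_1\varphi_j))_j$ is then at most $n\,\mathrm{Id}$. It follows that
$$E\|U_1\|^2\le\beta_1:=n^{-1}\|v_1\|^2\sum_jk_j^2.$$
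Scores are conditionally centered and the $\zeta_{rj}$ are independent. Hence
$$E\|D\|^2\le(1+\eta)\beta+\beta_1,$$
$$E\langle f,D\rangle=\sum_{r,j}(1-k_j)\sigma_{rj}^2\|v_r\|^2=\beta+\beta_1+\gamma\|v_2\|^2\sum_jk_jA_j.$$
Using $\|f-\bar f\|^2\ge2\langle f-\bar f,D\rangle-\|D\|^2$ in (11), we obtain
$$E\|\hat f-f\|^2\ge(1-\eta)\beta+\beta_1+2\gamma\|v_2\|^2\sum_jk_jA_j+\big[V-2E\langle\bar f,U_2\rangle\big].\tag{12}$$

*Step 5: the privacy term.* If $\tau_2=0$, then $U_2=0$ and the bracket in (12) is nonnegative. Suppose that $\tau_2>0$. Integrating over one record at a time gives $E\langle\bar f,U_2\rangle=\sum_lE\,\Theta_l$, where
$$\Theta_l:=\gamma\sum_jA_j\int\langle\bar f_l(z),v_2\varphi_j\rangle\,s(v_2\varphi_j;z)\,P_h(dz)$$
and $P_h$ is the law of one record.

Fix $h$, the sample and $l$, and apply Lemma 1. The term $f_*$ contributes nothing, since the score is centered. Uncensored observations have subdensity $hH_h$, so Fubini's theorem yields
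$$\int\Phi(z)s(\psi;z)P_h(dz)=\int_I\psi(x)\Xi(x)dx,$$
where
$$\Xi(x):=H_h(x)\Phi_1(x)-\Psi(x),\qquad\Phi_1(x):=\Phi(x,1),\qquad\Psi(x):=\int_{\{y\ge x\}}\Phi\,dP_h.$$

Let $\mathbf A$ be the operator that multiplies the $j$th cosine coefficient by $A_j$. Its norm is at most 2. It acts coordinatewise on $\mathcal E$-valued functions, whose $L_2(I;\mathcal E)$ norm we denote by $\|\cdot\|_*$. For an orthonormal basis $(e_t)$ of $\mathcal E$, with corresponding coordinates $\Xi_t$ of $\Xi$,
$$\Theta_l=\gamma\bar\mu\sum_t\langle Te_t,\,v_2\mathbf A(v_2\Xi_t)\rangle
\le\gamma\bar\mu\,(\operatorname{tr}T^2)^{1/2}\,\|v_2\mathbf A(v_2\Xi)\|_*.\tag{13}$$

We claim that, uniformly in $h$ and $\Phi$,
$$\|v_2\mathbf A(v_2\Xi)\|_*\le\|v_2\|+C_0\eta+o(1),\tag{14}$$
where $C_0$ does not depend on $\eta$.

First, $\|\Phi\|\le1$ and $H_h$ is uniformly Lipschitz. Thus $v_2\Psi$ is uniformly Lipschitz. Since $\mathbf A$ removes frequencies below $\eta W$, we get $\|\mathbf A(v_2\Psi)\|_*=O(1/N)$.

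Second, by (9), replacing $v_2H_h\Phi_1$ by $\Phi_1$ changes the left side of (14) by at most $C_0\eta+o(1)$.

Third, multiplication by $\cos(\pi rx)$ shifts frequencies by $\pm r$. Its commutator with $\mathbf A$ has norm at most $\sup_u|A(u+r/W)-A(u)|=o(1)$. Since $v_2$ is a fixed cosine polynomial,
$$\|v_2\mathbf A\Phi_1\|_*=\|\mathbf A(v_2\Phi_1)\|_*+o(1).$$

Under erasure, $A\le1$ and $\|\Phi_1(x)\|\le1$, so the last norm is at most $\|v_2\|$.

Under replacement, extend $v_2$ and $\Phi_1$ evenly with period 2, and put $\Omega=v_2\Phi_1$. For each fixed $t$, Parseval's identity gives
$$\sum_{j\ge0}2\Big(1-\cos\frac{tj}W\Big)\Big\|\int_I\Omega\varphi_j\Big\|^2
=\frac12\int_{-1}^1\Big\|\Omega\Big(x+\frac t{\pi W}\Big)-\Omega(x)\Big\|^2dx.$$
The right side is at most $\|v_2\|^2+o(1)$, because $v_2$ is continuous and $\Phi_1$ is bounded with range of diameter at most 1. Take the finite convex combination that defines $m$, and use $A^2\le m$. This proves (14).

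By (10), $\bar\mu/\mu\to1$ and $\operatorname{tr}T^2=(1+\eta)\operatorname{tr}\Sigma+o(N^{-2\alpha})$. Summing (13) over $l$ and applying Jensen's inequality gives
$$E\langle\bar f,U_2\rangle\le\gamma n\mu\,(\|v_2\|+C_0\eta+o(1))\,\big[(1+\eta)V+o(N^{-2\alpha})\big]^{1/2}.$$
Since $\gamma n\mu=O(N^{-\alpha})$, completing the square yields
$$V-2E\langle\bar f,U_2\rangle\ge-(1+\eta)(\gamma n\mu)^2(\|v_2\|+C_0\eta)^2-o(N^{-2\alpha}).\tag{15}$$

*Step 6: conclusion.* Insert (15) in (12). All remainders are uniform in the estimator. The lower limit of $N^{2\alpha}$ times the minimax MISE is therefore at least
$$\frac{(1-\eta)^2q(g)}{(\pi w)^{2\alpha}}+\tau_1w\|v_1\|^2\int_\eta^1k^2
+\tau_2w^2\kappa_A^2\big[2\|v_2\|^2-(1+\eta)(\|v_2\|+C_0\eta)^2\big].$$
Bound this expression below by its infimum over $w$, and let $\eta\downarrow0$. Then $\|v_1\|^2\to d(g)$, $\|v_2\|^2\to b(g)$ and $\tau_2\kappa_A^2\to\tau_2\kappa^2$. By continuity of $\Lambda$, the infimum tends to $\Lambda_g$. □

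**Proof of Theorem 2**

*Step 1: a spectral weight.* Fix $\eta\in(0,1)$. Choose $m_*\in\mathcal M$ that maximizes $\int k\sqrt{m+\eta}$ up to an error $\epsilon^2<1$, and put $\omega_0=k/\sqrt{m_*+\eta}$. For any $m\in\mathcal M$, compare $m_*$ with $(1-\epsilon)m_*+\epsilon m$. Since $|m-m_*|\le4$, Taylor's formula gives
$$\epsilon^2\ge\frac\epsilon2\int\omega_0(m-m_*)-2\epsilon^2\eta^{-3/2}.$$
Also $\int\omega_0m_*\le\kappa$. For small enough $\epsilon$, it follows that $\int\omega_0m\le\kappa+\eta$ for every $m\in\mathcal M$.

The function $\omega=(\omega_0+\eta)/(\kappa+13\eta)$ is positive and continuous on $[0,3]$, and it satisfies
$$\sup_{m\in\mathcal M}\int_0^3\omega m\le1,\qquad\int_0^1\frac{k^2}\omega\le(\kappa+13\eta)(\kappa+\sqrt\eta).\tag{16}$$
In particular $\int_0^3\omega\le1$. Under replacement this follows by letting $t\to\infty$ in $m(u)=2(1-\cos tu)$.

*Step 2: geometry of the contributions.* Define the vectors
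$$\Phi(x):=\big(\sqrt{\omega(j/W)/W}\,\varphi_j(x)\big)_{j\le3W}.$$
Uniformly in $|s|\le1$,
$$\frac1W\sum_{j\le3W}\omega(j/W)\cos(\pi js)-\int_0^3\omega(u)\cos(\pi Wsu)du\to0.\tag{17}$$
For $|s|\le K/W$ with $K$ fixed, this is convergence of Riemann sums. For $K/W<|s|\le1$, approximating $\omega$ by a step function bounds both terms by $\epsilon'+C_{\epsilon'}/K$, with $\epsilon'>0$ arbitrary.

Fix $\zeta>0$. For $j\ge1$,
$$\varphi_j(x)\varphi_j(x')=\cos\pi j(x-x')+\cos\pi j(x+x').$$
For $x,x'\in[\zeta,1-\zeta]$, the second cosine contributes $o(1)$ to $\langle\Phi(x),\Phi(x')\rangle$, by (17), periodicity and the Riemann–Lebesgue lemma. Hence (16) and (17) give, uniformly for such $x,x'$,
$$\|\Phi(x)\|\le1+o(1),\quad\text{and under replacement}\quad\|\Phi(x)-\Phi(x')\|\le1+o(1).\tag{18}$$
The same bounds hold on the convex hull of these vectors and zero. For every $x\in I$ and large $W$ we also have $\|\Phi(x)\|\le2$.

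*Step 3: the covariance.* Choose a small $\zeta$ and a cosine polynomial $v$ such that $v>1/H$ on $I$, $v>1/(\eta H)$ within distance $\zeta$ of the endpoints, and $\|v\|^2\le\int H^{-2}+\eta$. Let $\boldsymbol\lambda$ multiply cosine coefficients by $\lambda_j$, and define the linear map
$$Be:=\sum_{j\le3W}\sqrt{W/\omega(j/W)}\;e_j\,\boldsymbol\lambda(v\varphi_j).$$
For large $W$, the polynomial $v\varphi_j$ has degree at most $3W$ whenever $\lambda_j\ne0$. Therefore
$$B\Phi(x)=v(x)\sum_j\lambda_j\varphi_j(x)\varphi_j.$$

Thus $F_{\lambda,H_W}(z)=B\psi(z)$, where $\psi(z)=\Phi(y)/(v(y)H_W(y))$ for an uncensored record with $y\in I$, and $\psi(z)=0$ otherwise. For large $W$ the factor $1/(vH_W)$ lies in $[0,1]$, and it is at most $\eta$ near the endpoints. Each $\psi(z)$ is therefore within $2\eta$ of the convex hull in Step 2.

By (18), $\|\psi(z)-\psi(z')\|\le1+5\eta$ for all pairs in (4). Hence $(1+5\eta)^2BB^*$ is admissible. By (7) and the assumptions on $\lambda$,
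$$\operatorname{tr}BB^*=\sum_{j\le3W}\frac{W}{\omega(j/W)}\|\boldsymbol\lambda(v\varphi_j)\|^2
=W^2\Big[\|v\|^2\int_0^1\frac{k^2}\omega+o(1)\Big].$$
Apply (16) and let $\eta\downarrow0$. □

**Proof of Theorem 3**

*Step 1: privacy.* Each group is used in one Gaussian release. Condition on the earlier releases and change one record of the group. The mean of the release then moves by Mahalanobis distance at most $\mu_0$, for the following reasons.

- In the first group, at most $2(L+1)$ counts change, each by one.
- In the second group, the average changes by at most $L^2/n_1$.
- In the third and fourth groups, each average changes by at most $2\sqrt2L/n_1$. The squared distance is at most $\mu_0^2(2L)^{-1}\sum_{j<2^L}(j+1)^{-1}\le\mu_0^2$.
- In the main group, the claim follows from (4).

Such a pair of Gaussian laws is the image of $\mathcal N(0,1)$ and $\mathcal N(\mu_0,1)$ under a Markov kernel. Earlier releases do not depend on the changed record, and later ones depend on it only through this release. Hence $\hat h$ is $\mu_0$-private, and so $\mu$-private.

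*Step 2: reductions.* For $\mu\ge1$ we have $N=n^{1/(2\alpha+1)}$ and $\tau_2=0$. By (8) we may thus assume $\mu=\mu_0$. Then
$$\nu^{1/(2\alpha+1)}\le N\le\nu^{1/(\alpha+1)},$$
so every power of $L$ is $o(N^\epsilon)$ for each $\epsilon>0$.

Consider any sequence $h=h_n\in\mathcal S_i$. Along a subsequence, there are $g\in\mathcal G_i$ and $J_n=o(N)$ with
$$\|h_n-g\|_\infty\to0,\qquad\limsup\sum_{j\ge J_n}(\pi j)^{2\alpha}\theta_j^2(h_n)\le q(g).\tag{19}$$
For $i=4$, take $g=h_0$ and $J_n=M_n$. For $i\le3$, the class is relatively compact in the uniform norm because $\alpha>1/2$. Take $J_n=\sqrt N$ and apply Fatou's lemma to the part of the constraint with $j<J_n$. For $i=3$, use also that the tail of the series $\|h_0\|_\alpha^2$ vanishes.

In view of (8) and Theorem 1, it remains to prove that
$$\limsup N^{2\alpha}E_h\|\hat h-h\|^2\le\Lambda_g.$$

*Step 3: the first two pilots.* Set
$$\epsilon_n:=L^3(n^{-1/2}+\nu^{-1}),\qquad\bar h:=\frac{hH_h}{\hat H},\qquad\bar V:=\frac{hH_h}{\hat H^2}.$$
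Note that $\epsilon_n^2\le CL^6N^{-2\alpha-1}=o(N^{-2\alpha})$. With probability $1-O(\nu^{-10})$,
$$\|\hat H-H_h\|_\infty\le\epsilon_n,\qquad\Big|\hat d-\int_I\bar V\Big|\le L^{-2}.\tag{20}$$

For the first bound, the Dvoretzky–Kiefer–Wolfowitz inequality controls the empirical error. Discretization contributes $O(1/\nu)$, since $H_h$ is Lipschitz. At each of the $2^L+1$ grid points, the Gaussian error has standard deviation $O(L^2/\nu)$. Truncation does no harm because $H_h$ is bounded away from zero. Given the first bound, the second follows from Hoeffding's inequality and the normal tail bound.

On the event (20), $\hat H$ is bounded away from zero, $\|\bar h-h\|=o(N^{-\alpha})$, and $\hat d\to d(g)$.

For any values of the pilots, a multiple of the identity is admissible, which shows that $\Gamma(\hat\lambda,\hat H)\le C\nu^2L^2$. The conditional MISE is therefore always at most $C\nu L^2$. Since $N^{-2\alpha}\ge\nu^{-2}$, pilot events of probability $O(\nu^{-10})$ may be ignored.

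*Step 4: an oracle inequality.* Condition on the first two pilots and assume (20). Write $\bar\theta_j=\theta_j(\bar h)$ and
$$\mathcal R(\lambda):=\sum_{j\ge0}(1-\lambda_j)^2\bar\theta_j^2+\operatorname{pen}(\lambda).$$
Fix $w>0$ and put $W=wN$. Let $\lambda^*$ be the smallest member of $\mathcal F$ that equals 1 for $j<J_n$ and is at least $k(j/W)$ for all $j$. For large $n$ it exists, satisfies the assumptions of Theorem 2, and has $W_{\lambda^*}\sim W$. By (19), (20) and Theorem 2,
$$N^{2\alpha}\mathcal R(\lambda^*)\le q(g)(\pi w)^{-2\alpha}+\tau_1K_\alpha d(g)w+\tau_2\kappa^2b(g)w^2+o(1),\tag{21}$$
uniformly on the event (20).

For a block $B$, put
$$W_B:=1+\max B,\qquad s_B^2:=L^5\Big(\frac1n+\frac{W_B}{\nu^2}\Big),\qquad t_B^2:=\sum_{j\in B}\bar\theta_j^2.$$
For any unit vector $(e_j)_{j\in B}$ and any $p\ge2$,
$$\Big(E\Big|\sum_{j\in B}e_j(\theta_j'-\bar\theta_j)\Big|^p\Big)^{1/p}\le C_ps_B.\tag{22}$$
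Indeed, the sampling part is an average of $n_1$ independent terms with variance $O(1)$ and size $O(\sqrt{W_B})$, so Bernstein's inequality applies. The Gaussian part has variance $O(L^5W_B/\nu^2)$. The same bound holds for the conditionally independent vector $\theta''$.

Expand $\varepsilon_B:=\sum_{j\in B}(\theta_j'\theta_j''-\bar\theta_j^2)$ into two terms linear in the errors and one bilinear term. For the bilinear term, apply (22) conditionally on $\theta''$ and then to the coordinates of $\theta''$. This gives
$$(E|\varepsilon_B|^p)^{1/p}\le C_p\big(s_Bt_B+s_B^2\sqrt{W_B}\big).$$
By Markov's inequality with a large $p$, with probability $1-O(\nu^{-10})$ all blocks satisfy
$$|\varepsilon_B|\le N^{1/4}\big(s_Bt_B+s_B^2\sqrt{W_B}\big).\tag{23}$$

For $\lambda\in\mathcal F$, put $\bar W=\max(W_\lambda,W_{\lambda^*})$ and $\bar{\mathcal R}=\mathcal R(\lambda)+\mathcal R(\lambda^*)$. The two filters can differ only on blocks with $W_B\le\bar W$. For those blocks, the last term of the penalty gives $s_B^2\le L^6\bar{\mathcal R}/\bar W$.

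The number $c_B:=|(1-\lambda_B)^2-(1-\lambda_B^*)^2|$ is at most 1. It is also at most $(1-\lambda_B)+(1-\lambda_B^*)$, so $c_Bt_B\le2\bar{\mathcal R}^{1/2}$. Thus (23) implies, uniformly in $\lambda$,
$$\sum_Bc_B|\varepsilon_B|\le CL^8N^{1/4}\bar W^{-1/2}\bar{\mathcal R}=o(1)\bar{\mathcal R}.$$
Since $\hat\lambda$ minimizes (5), we conclude that
$$\mathcal R(\hat\lambda)\le(1+o(1))\mathcal R(\lambda^*).\tag{24}$$

*Step 5: the main group.* Given all the pilots,
$$E\|\hat h-\bar h\|^2\le\sum_j(1-\hat\lambda_j)^2\bar\theta_j^2+\frac1{n_0}\sum_j\hat\lambda_j^2\int_I\varphi_j^2\bar V+\frac{\Gamma(\hat\lambda,\hat H)}{(n_0\mu_0)^2}.$$
For $j\ge1$ we have $\varphi_j^2=1+2^{-1/2}\varphi_{2j}$. By (20) and Bessel's inequality,
$$\sum_j\hat\lambda_j^2\int_I\varphi_j^2\bar V\le\hat d\sum_j\hat\lambda_j^2+\frac{W_{\hat\lambda}}{L^2}+C\sqrt{W_{\hat\lambda}}.$$
Now $\sqrt{W_{\hat\lambda}}\le W_{\hat\lambda}/L^2+L^2$ and $n_0/n\to1$. Therefore
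$$E\|\hat h-\bar h\|^2\le(1+o(1))\mathcal R(\hat\lambda)+CL^2/n,$$
and $L^2/n=o(N^{-2\alpha})$.

Combine this with (21), (24) and $\|\bar h-h\|=o(N^{-\alpha})$. Averaging over the pilots and then minimizing over $w$ gives the required bound $\Lambda_g$. □

**Proof of Proposition 1** We have $\int_0^1k=\alpha/(\alpha+1)$, which settles erasure. Under replacement, $m\le4$ gives the upper bound. The averages $K^{-1}\sum_{r=1}^K2(1-\cos2\pi ru)$ converge to 2 in $L_2[0,1]$, which gives the lower bound.

For $t>0$,
$$\int_0^1k(u)\cos(tu)du=\frac\alpha t\int_0^1u^{\alpha-1}\sin(tu)du.$$
If $\alpha\le1$, this is nonnegative because $u^{\alpha-1}$ is positive and nonincreasing. Hence $\int km\le2\int k$ for every $m\in\mathcal M$, and the Cauchy–Schwarz inequality yields $\kappa\le\sqrt2\int k$.

If $\alpha>1$, the integral is negative at $t=2\pi$. The function $m(u)=2-2s\cos2\pi u$ lies in the $L_2$ closure of $\mathcal M$ for $0\le s\le1$. For small $s>0$ it gives $\int k\sqrt m>\sqrt2\int k$. □

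**Proof of Corollary 1** The conditions on $\mathcal S_4$ for a given $\mu$ imply those for $\mu=\infty$. By Theorems 1 and 3, it therefore suffices to study (3). With $\upsilon_n=\mu n^{\alpha/(2\alpha+1)}$,
$$n^{2\alpha/(2\alpha+1)}R_i(n,\mu)=\sup_{g\in\mathcal G_i}\Lambda\big(q(g),K_\alpha d(g),\kappa^2b(g)\upsilon_n^{-2}\big).$$
If $\upsilon_n\to\infty$, continuity of $\Lambda$ gives the same limit as for $\mu=\infty$.

Suppose instead that $\upsilon_n\le C$ along a subsequence. Let $(q_*,d_*)$ be a limit point of $(q(g),d(g))$ along a maximizing sequence for $\mu=\infty$. Both coordinates are positive. Since $b\ge1$, the supremum is at least $\Lambda(q_*,K_\alpha d_*,\kappa^2/C^2)$, which strictly exceeds $\Lambda(q_*,K_\alpha d_*,0)$. This proves (i).

If $\upsilon_n\to0$, then $(\tau_1,\tau_2)=(0,1)$. Part (ii) follows from (8) and
$$\Lambda(q,0,t)=(\alpha+1)q^{1/(\alpha+1)}\big[t/(\alpha\pi^2)\big]^{\alpha/(\alpha+1)}.\qquad\square$$

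## References

Belitser, E., Levit, B. (1995). On minimax filtering over ellipsoids. *Mathematical Methods of Statistics*, *4*, 259–273.

Bun, M., Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *Theory of Cryptography Conference*, 635–658.

Cai, T. T., Chakraborty, A., Vuursteen, L. (2024). Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755.

Cai, T. T., Wang, Y., Zhang, L. (2023). Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.

Dong, J., Roth, A., Su, W. J. (2022). Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*, *84*, 3–37.

Dwork, C., Naor, M., Pitassi, T., Rothblum, G. (2010). Differential privacy under continual observation. *ACM Symposium on Theory of Computing*, 715–724.

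Efromovich, S. (1985). Nonparametric estimation of a density with unknown smoothness. *Theory of Probability and its Applications*, *30*, 557–568.

Efromovich, S. (2016). Minimax theory of nonparametric hazard rate estimation: efficiency and adaptation. *Annals of the Institute of Statistical Mathematics*, *68*, 25–75.

Efromovich, S. (2024). Conditional hazard rate estimation for right censored data. *Bernoulli*, *30*, 2423–2449.

Efromovich, S., Chu, J. (2018). Hazard rate estimation for left truncated and right censored data. *Annals of the Institute of Statistical Mathematics*, *70*, 889–917.

Gill, R., Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, *1*, 59–79.

Golubev, G. K. (1991). LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks. *Theory of Probability and its Applications*, *36*, 152–157.

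Hall, R., Rinaldo, A., Wasserman, L. (2013). Differential privacy for functions and functional data. *Journal of Machine Learning Research*, *14*, 703–727.

Hung, E., Yu, Y. (2025). Optimal Cox regression under federated differential privacy: coefficients and cumulative hazards. Preprint.

Lalanne, C., Gadat, S. (2024). Privately learning smooth distributions on the hypercube by projections. *International Conference on Machine Learning*.

Lalanne, C., Garivier, A., Gribonval, R. (2023). About the cost of central privacy in density estimation. *Transactions on Machine Learning Research*.

Nikolov, A., Tang, H. (2024). General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *Innovations in Theoretical Computer Science*.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, *16*, 52–68.

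Wasserman, L., Zhou, S. (2010). A statistical framework for differential privacy. *Journal of the American Statistical Association*, *105*, 375–389.
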